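# Four common directions give a worst-case optimal error curve among gradient-span methods, up to a factor two in the strong convexity modulus

Claude

*Autonomous unpublished manuscript*

**Abstract** Lee, Wang and Lin proved that their limited-memory common-directions method attains the optimal order of convergence on smooth convex and strongly convex problems. We strengthen this to a guarantee on the whole sequence of objective errors. Let the objective be $\sigma$-strongly convex with a $\rho$-Lipschitz gradient. With four directions computed from $\sigma$ and $\rho$, every finite run has the following property. There is a single $\sigma/2$-strongly convex function, possibly in another dimension but with the same $\rho$ and no larger initial distance, on which every gradient-span method has an error at least as large at every iteration. For $\sigma>0$ this holds with inexact subproblem solutions, and the factor $1/2$ cannot be raised by searching over all past gradients. For $\sigma=0$ and exactly solved subproblems, the method needs no parameter, and it is exactly minimax optimal among gradient-span methods for all nondecreasing functions of the errors at once. With ten directions and exact solutions, no parameter is needed for any $\sigma$, at the price of replacing $\sigma/2$ by $\sigma/60$.

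**Keywords** Smooth optimization · Optimal method · Subspace search · Limited memory

**Mathematics Subject Classification** 90C06 · 90C25 · 90C60 · 65K05

## 1 Introduction

This work concerns the problem

$$\min_{w\in\mathbf R^n} f(w), \tag{1}$$

where $f$ has a $\rho$-Lipschitz gradient and is $\sigma$-strongly convex for some $\sigma\ge0$. At the iterate $w_k$, the limited-memory common-directions method of Lee, Wang and Lin [12] selects a subspace $\mathcal S_k$ of small dimension and approximately solves

$$\min_{w\in w_k+\mathcal S_k} f(w). \tag{2}$$

Let $\Delta_k$ be the objective error at $w_k$, and let $R$ bound the initial distance to a solution. The main theorem of [12] shows that two directions computed from $\sigma$ and $\rho$ give

$$\Delta_k\le\Big(1-\sqrt{\tfrac{\sigma}{\rho}}\Big)^k\Big(\Delta_0+\frac\sigma2R^2\Big)\ \text{ if }\sigma>0,\qquad \Delta_k\le\frac{2\rho R^2+4\Delta_0}{(k+1)^2}\ \text{ if }\sigma=0. \tag{3}$$

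The second bound has an extra term when (2) is solved inexactly.

Each of these bounds concerns one iteration count. The hardest function changes with that count, so even the best possible bounds of this kind do not settle criteria that involve several iterations, such as the error at a random stopping time. We therefore ask for more: the errors of a run should be lower bounds for all first-order methods, at all iterations, on one function. We call such a sequence of errors *unavoidable*, and we show how to obtain it with a fixed number of directions.

### 1.1 Related work and our contributions

Exact results are available for a prescribed horizon. For $\sigma=0$, the optimized gradient method of Kim and Fessler [10] matches the lower bound of Drori [2]. Drori and Taylor [4] obtained the same bound with line searches, without knowledge of $\rho$. Their analysis also covers minimization over the span of all past gradients, which is the unlimited-memory common-directions method [19] with exact solutions. For $\sigma>0$, the methods in [16, 18] attain the optimal rate $(1-\sqrt{\sigma/\rho})^{2k}$, and Drori [3] recently found the exact minimax objective error for each horizon. Grimmer, Shu and Wang [8] and Hallak [9] build hard convex functions from an observed history. Their optimality results use the full history and concern the final error.

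Acceleration by low-dimensional searches goes back to Nemirovski; see [13]. Kuruzov, Dorofeev and Gasnikov [11] obtain accelerated linear rates for such methods without parameters. They need either logarithmically growing memory or a prefactor polynomial in $\rho/\sigma$.

To our knowledge, no method with bounded memory has been shown to have unavoidable errors. Our contributions are as follows.

- For known $\rho$ and $\sigma>0$, four directions make the errors unavoidable for the parameters $(\sigma/2,\rho,R)$. In particular, the contraction factor in (3) becomes $1-\sqrt{2\sigma/\rho}+\sigma/(2\rho)$. The unlimited-memory method does not admit any constant larger than $1/2$.
- For $\sigma=0$ and exact solutions of (2), four parameter-free directions make the errors unavoidable with no loss in any constant. No fixed-step method has this property.
- For unknown $\sigma$ and $\rho$, ten directions and exact solutions make the errors unavoidable for $(\sigma/60,\rho,R)$.

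As in [12], we count outer iterations. When $\sigma>0$ is known and only the final error matters, the methods of [3, 16, 18] have a better linear rate than ours.

Several tools are borrowed. Our hard functions belong to the family of Drori and Taylor [2, 5], written in the projection form used in [3]. We also use the shrinking balls of [1, 6], estimate sequences [14], Polyak-type step sizes [15], and the Fletcher–Reeves direction [7]. The main new step concerns the weights that link a run to its hard function. They depend on the unknown optimal value and initial distance, but they can be chosen in a three-dimensional space that is computable during the run.

### 1.2 Notations and assumptions

**Assumption 1** The function $f$ is $\sigma$-strongly convex with a $\rho$-Lipschitz gradient, where $0\le\sigma<\rho$. It has a minimizer $w^*$ with $\|w_0-w^*\|\le R$.

We write

$$q:=\sigma/\rho,\quad g_k:=\nabla f(w_k),\quad \gamma_k:=\|g_k\|,\quad z_k:=w_k-g_k/\rho,\quad \Delta_k:=f(w_k)-f(w^*).$$

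The orthogonal projection onto $\mathcal S_k$ is $\Pi_k$. Statements about exact solutions of (2) presume that these solutions exist, which is automatic when $\sigma>0$.

Following [12], a *first-order method* is one whose iterates on a function $F$ satisfy

$$x_k\in x_0+\operatorname{span}\big(\nabla F(x_0),\dots,\nabla F(x_{k-1})\big). \tag{4}$$

The coefficients may depend on $F$ in any way.

**Definition 1** A sequence $(\epsilon_0,\dots,\epsilon_N)$ is *$(\sigma,\rho,R)$-unavoidable* if there are a function $F$ and a point $x_0$, in some finite dimension, that satisfy Assumption 1 with these parameters and for which every sequence obeying (4) has

$$F(x_k)-\min F\ge\epsilon_k\qquad\text{for all }k=0,\dots,N.$$

### 1.3 Organization

Section 2 presents the four-direction methods and the main theorem. Section 3 removes the need to know $\sigma$ and $\rho$, and Sect. 4 concludes. The proofs are collected in Appendix A.

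## 2 Limited-memory common-directions method with unavoidable errors

We keep the framework of [12] and change only the directions and the inner stopping conditions.

> **Algorithm 1** Given $w_0$, for $k=0,1,\dots$:
> 1. If $g_k=0$, stop and regard all later errors as zero.
> 2. Choose a subspace $\mathcal S_k$.
> 3. Let $w_{k+1}\in w_k+\mathcal S_k$ be an approximate solution of (2).

First let $\sigma>0$, and set

$$c:=\Big(1-\frac q2\Big)^{-2},\qquad \nu:=\frac{2q}{4-q},\qquad o_k:=w_k-\frac{c}{(c-1)\rho}\,g_k .$$

Consider the following linear recurrence for two scalars:

$$y_{k+1}=y_k+\frac{\nu\rho}{c\gamma_k^2}\,p_k,\qquad p_{k+1}=\frac{p_k}{c}-\Big(f(w_k)-f(w_{k+1})+\frac{c\gamma_{k+1}^2-\gamma_k^2}{2\rho}\Big)y_{k+1}. \tag{5}$$

Let $y^{(1)}$ and $y^{(2)}$ be the solutions that start from $(y_0,p_0)=(1,0)$ and $(0,1)$. With $o_{-1}:=w_0$ and $d^{ij}_{-1}:=0$, we maintain three vectors

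$$d_k^{ij}:=\frac1c\Big(d_{k-1}^{ij}+y_k^{(i)}y_k^{(j)}(o_{k-1}-o_k)\Big),\qquad ij\in\{11,12,22\}. \tag{6}$$

For $\sigma=0$ we maintain instead

$$r_k^1:=\sum_{i=0}^kg_i,\qquad r_k^2:=\sum_{i=0}^k\frac{g_i}{\gamma_i^2},\qquad r_k^3:=w_k-w_0+\sum_{i=0}^k\frac{f(w_i)-f(w_k)}{\gamma_i^2}\,g_i .$$

The last of these is updated by

$$r_{k+1}^3=r_k^3+(w_{k+1}-w_k)+\big(f(w_k)-f(w_{k+1})\big)r_k^2. \tag{7}$$

In both cases the directions take $O(n)$ storage and $O(n)$ operations per iteration. They use neither $R$, nor the optimal value, nor a horizon.

**Theorem 1** *Under Assumption 1, the following hold for Algorithm 1 and every $N\ge0$.*

1. *Let $\sigma>0$. Suppose that for all $k$ the subspace $\mathcal S_k$ contains $g_k,d_k^{11},d_k^{12},d_k^{22}$, and that*

$$\|\Pi_kg_{k+1}\|\le\tfrac12q^{3/2}\,\|\nabla f(z_{k+1})\|. \tag{8}$$

*Then $(\Delta_0,\dots,\Delta_N)$ is $(\sigma/2,\rho,R)$-unavoidable. Moreover,*

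$$\Delta_N\le\Big(1-\sqrt{\tfrac{\sigma}{2\rho}}\Big)^{2N}\big(2\Delta_0+\sigma R^2\big). \tag{9}$$

2. *Let $\sigma=0$, $\delta\in[0,1/2)$ and $L:=\rho/(1-2\delta)$. Suppose that for all $k$ the subspace $\mathcal S_k$ contains $g_k,r_k^1,r_k^2,r_k^3$, and that*

$$g_{k+1}^\top(w_{k+1}-z_k)\le\frac{\delta\gamma_{k+1}^2}{\rho},\qquad g_{k+1}^\top r_k^2\le\delta,\qquad g_{k+1}^\top\Big(r_{k+1}^3+\frac{r_k^1}{2L}\Big)\le\frac{\delta\gamma_{k+1}^2}{2L}. \tag{10}$$

*Then $(\Delta_0,\dots,\Delta_N)$ is $(0,L,R/\sqrt{1-2\delta})$-unavoidable. Moreover,*

$$\Delta_N\le\frac{\rho R^2}{(1-2\delta)^2(N+1)^2}. \tag{11}$$

*In both cases every iteration strictly decreases the objective.*

Further directions may be added freely. The next result shows that the stopping conditions can be met by solving (2) accurately enough.

**Proposition 1** *Let $\mathcal S_k$ be as in Theorem 1 and let $\bar w$ solve (2). Then $w_{k+1}=\bar w$ satisfies (8) in case 1, and (10) with $\delta=0$ in case 2. If $\bar w-\nabla f(\bar w)/\rho$ does not solve (1), then all points of $w_k+\mathcal S_k$ near $\bar w$ satisfy (8), respectively (10) with a given $\delta>0$.*

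Each test of (8) takes one additional gradient. Exact solutions need no test, so for $\sigma=0$ the exact method uses no parameter at all.

Unavoidability transfers to every criterion that prefers smaller errors.

**Corollary 1** *Let $\Phi:\mathbf R_+^{N+1}\to\mathbf R$ be nondecreasing in each argument. Suppose that some first-order method keeps $\Phi$ of its errors at most $B$ on all problems, in all dimensions, with parameters $(\sigma/2,\rho,R)$. Then every run in Theorem 1, with $\delta=0$ in case 2, has $\Phi(\Delta_0,\dots,\Delta_N)\le B$.*

This follows by applying the competing method to the function in Definition 1. The competitor may be tuned to $\Phi$, $N$ and $R$, while Algorithm 1 is not. For $\sigma=0$ the two problem classes coincide, so one method is exactly minimax optimal for every such $\Phi$.

The first part of the next proposition shows that the constant $1/2$ in Theorem 1 is sharp. The second shows that fixed steps cannot replace the search.

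**Proposition 2**

1. *For every $\theta\in(1/2,1]$ there are $N$ and a problem satisfying Assumption 1 with $\sigma>0$ for which the following holds. If $\mathcal S_k=\operatorname{span}(g_0,\dots,g_k)$ and (2) is solved exactly, then $(\Delta_0,\dots,\Delta_N)$ is not $(\theta\sigma,\rho,R)$-unavoidable.*
2. *For every $t\in\mathbf R$ there is a problem satisfying Assumption 1 with $\sigma=0$ on which the step $w_1=w_0-tg_0/\rho$ gives a pair $(\Delta_0,\Delta_1)$ that is not $(0,\rho,R)$-unavoidable.*

## 3 Parameter-free limited-memory common-directions method

The recurrence (5) uses $\sigma$ and $\rho$. To avoid them, let $\Lambda_i:=\sum_{j\le i}\gamma_j^{-2}$ and $\Lambda_{-1}:=0$, and consider the four weight sequences

$$\omega_i=1,\qquad \omega_i=\frac1{\gamma_i^2},\qquad \omega_i=\frac{f(w_i)}{\gamma_i^2},\qquad \omega_i=\Lambda_i^2-\Lambda_{i-1}^2. \tag{12}$$

They define ten directions, all of which are updated by running sums:

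$$g_k,\qquad w_k-w_0,\qquad \sum_{i=0}^k\omega_ig_i\ \text{ and }\ \sum_{i=0}^k\omega_i(w_i-w_k)\quad\text{for each $\omega$ in (12)}. \tag{13}$$

**Theorem 2** *Under Assumption 1, suppose that each $\mathcal S_k$ contains the directions (13) and that (2) is solved exactly. Then for every $N$, the sequence $(\Delta_0,\dots,\Delta_N)$ is $(\sigma/60,\rho,R)$-unavoidable, and*

$$\Delta_N\le3\Big(1-\sqrt{\tfrac{\sigma}{60\rho}}\Big)^{2N}\Delta_0 .$$

Thus Corollary 1 holds for this method with $\sigma/60$ in place of $\sigma/2$, still with no loss in $\rho$ or $R$. The constant 60 has not been optimized.

## 4 Conclusions

Using four common directions instead of two turns the rates of [12] into a comparison with all first-order methods along the entire run. With exact subproblem solutions, the comparison loses nothing on convex problems. On strongly convex problems it loses a factor two in the modulus, as the unlimited-memory method does. We leave open whether that factor can be reached with bounded memory and no parameters, and whether it can be removed by evaluating gradients away from the subspace minimizers.

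## A Proofs

Appending zeros to a sequence preserves unavoidability, so we assume $\gamma_0,\dots,\gamma_N>0$. Multiplying $f$ by a positive constant scales $\sigma$, $\rho$ and the errors, and leaves the spans of our directions unchanged. We therefore take $\rho=1$, except in Sect. A.3, where we take $L=1$. We put

$$h_k:=\Delta_k-\gamma_k^2/2,\qquad H_k:=\Delta_k+\gamma_k^2/2,\qquad \varsigma:=q/(1-q).$$

Three published results are used.

**Fact 1** [17, Theorem 4] Consider finitely many triples $(w_i,g_i,\Delta_i)$, and put $z_i=w_i-g_i$ and $h_i=\Delta_i-\|g_i\|^2/2$. The triples are points, gradients and values of a $q$-strongly convex function with a 1-Lipschitz gradient if and only if

$$h_i\ge h_j+g_j^\top(z_i-z_j)+\frac\varsigma2\|z_i-z_j\|^2\qquad\text{for all }i,j. \tag{14}$$

This is the inequality of [17] after completing a square. Including the triple $(w^*,0,0)$ gives $h_k\ge0$ and

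$$h_k+g_k^\top(w^*-z_k)+\frac\varsigma2\|z_k-w^*\|^2\le0. \tag{15}$$

**Fact 2** [10] For $\sigma=0$ and each $N\ge1$, some first-order method has error at most $\rho R^2/\big((N+1)(N+1+\sqrt2)\big)$ at iteration $N$.

**Fact 3** [16, 18] For $\sigma>0$ and each $N$, some first-order method has error at most $C(1-\sqrt q)^{2N}R^2$ at iteration $N$, where $C$ depends only on $\sigma$ and $\rho$.

### A.1 A sufficient condition for unavoidability

Given $\mu\in[0,1)$, define

$$\eta:=\frac{\mu}{1-\mu},\quad \vartheta:=\frac2{2+\eta},\quad \tau:=\frac\eta\vartheta,\quad \nu:=\eta\vartheta,\quad c:=(1+\eta)^2=1+2\tau. \tag{16}$$

Note that $\nu=\vartheta^2\tau\le\tau$. For $\mu=q/2$, the values of $c$ and $\nu$ are those of Sect. 2.

**Lemma 1** *Let $\gamma_k>0$ and $h_k\ge0$ for $0\le k\le N$, and let $s_0,\dots,s_{N+1}\ge0$. Put $W_k:=h_k+\tau s_{k+1}$. Suppose that*

$$h_{k-1}\ge h_k+(1+\eta/2)\gamma_k^2\qquad(1\le k\le N), \tag{17}$$

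$$\nu W_k<\gamma_k^2,\qquad s_k-s_{k+1}=\gamma_k^2+2W_k+\frac{c\vartheta^2W_k^2}{\gamma_k^2-\nu W_k}\qquad(0\le k\le N). \tag{18}$$

*Then the numbers $\Delta_k=h_k+\gamma_k^2/2$ form a $(\mu,1,\sqrt{s_0})$-unavoidable sequence, and*

$$\Delta_N\le(1-\sqrt\mu)^{2N}(2\Delta_0+\eta s_0).$$

*Proof* For $k\le N$ let

$$\alpha_k:=\sqrt{\gamma_k^2-\nu W_k},\qquad \xi_k:=(1+\eta)\vartheta W_k/\alpha_k,\qquad \zeta_k:=\alpha_k+\xi_k,$$

and let $\zeta_{N+1}:=\sqrt{s_{N+1}}$. From (16) and (18),

$$\zeta_k^2=\gamma_k^2+2W_k+\xi_k^2=s_k-s_{k+1},\qquad \alpha_k\zeta_k=\gamma_k^2+\vartheta W_k,\qquad \vartheta W_k=\vartheta h_k+\eta s_{k+1}. \tag{19}$$

In particular, $\sum_{j\ge k}\zeta_j^2=s_k$.

**I. The function.** Let $e_0,\dots,e_{N+1}$ be the standard basis of $\mathbf R^{N+2}$. Define

$$\pi_k:=\alpha_ke_k-\eta\sum_{j>k}\zeta_je_j,\qquad K:=\operatorname{conv}\{0,\pi_0,\dots,\pi_N\},$$

$$F(x):=\frac\mu2\|x+\zeta\|^2+(1-\mu)\max_{\pi\in K}\Big\{\pi^\top(x+\zeta)-\frac12\|\pi\|^2\Big\}.$$

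The maximum is convex and nonnegative, and its gradient is the projection of $x+\zeta$ onto $K$. Hence $F$ is $\mu$-strongly convex with a 1-Lipschitz gradient. Its minimum is $F(-\zeta)=0$, attained at distance $\sqrt{s_0}$ from $x_0:=0$.

**II. Each gradient reveals at most one coordinate.** Let $V_k:=\operatorname{span}(e_0,\dots,e_{k-1})$, and take $x\in V_k$ with $k\le N$. Let $\bar\pi$ be the projection of $x+\zeta$ onto $\operatorname{conv}\{\pi_0,\dots,\pi_k\}$, and let $v:=x+\zeta-\bar\pi$. Then $\bar\pi^\top v\ge\pi_i^\top v$ for $i\le k$.

The $k$th coordinate of $v$ is at least $\zeta_k-\alpha_k=\xi_k$. For $j>k$, its $j$th coordinate equals $(1+\eta)\zeta_j$. By (19),

$$\pi_k^\top v\ge\alpha_k\xi_k-\eta(1+\eta)s_{k+1}=(1+\eta)\vartheta h_k\ge0.$$

For $k<j\le N$, (19) and (17) give

$$\pi_j^\top v=(1+\eta)(\alpha_j\zeta_j-\eta s_{j+1})=(1+\eta)(\gamma_j^2+\vartheta h_j)\le(1+\eta)\vartheta h_k.$$

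Thus $\bar\pi^\top v\ge\pi^\top v$ for all $\pi\in K$, so $\bar\pi$ is also the projection onto $K$. For $j>k$, the $j$th coordinate of $\nabla F(x)$ is then $\mu\zeta_j-(1-\mu)\eta\zeta_j=0$. Hence $\nabla F(x)\in V_{k+1}$, and (4) forces $x_k\in V_k$ for all $k\le N$.

**III. The values on $V_k$.** Let $x\in V_k$. We use $\|x+\zeta\|^2\ge s_k$ and take $\pi=\pi_k$ in the maximum. This gives

$$2F(x)\ge\mu(\zeta_k^2+s_{k+1})+(1-\mu)\big(\zeta_k^2-\xi_k^2-(2\eta+\eta^2)s_{k+1}\big)=\zeta_k^2-(1-\mu)\xi_k^2-\eta s_{k+1}.$$

By (19), the right-hand side is at least $\gamma_k^2+2W_k-\eta s_{k+1}\ge\gamma_k^2+2h_k=2\Delta_k$. This proves unavoidability.

**IV. The rate.** Let $X_k:=\gamma_k^2+\vartheta h_k+\eta s_k=\zeta_k(\alpha_k+\eta\zeta_k)$. For $k<N$, (17) gives $X_{k+1}\le\vartheta W_k=\alpha_k\xi_k/(1+\eta)$. With $t:=\eta+\alpha_k/\zeta_k$,

$$\frac{X_{k+1}}{X_k}\le\frac{1+2\eta-t-\eta(1+\eta)/t}{1+\eta}\le\frac{(\sqrt{1+\eta}-\sqrt\eta)^2}{1+\eta}=(1-\sqrt\mu)^2.$$

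Finally, $X_0\le2\Delta_0+\eta s_0$. Also $X_N\ge\Delta_N$, because $s_N\ge2h_N$ and $\vartheta+2\eta\ge1$. □

### A.2 Proof of Theorem 1, part 1

Take $\mu=q/2$ in (16), so that $\eta\le q$. We verify (17) and (18) with $s_0=R^2$.

Put $\mathcal S_{-1}:=\{0\}$. Cocoercivity of $\nabla f$ gives $\|\nabla f(z_k)\|\le\gamma_k$, and Lipschitz continuity gives $\|\nabla f(z_k)\|\le\|z_k-w^*\|$. So by (8), for all $k\ge0$,

$$\|\Pi_{k-1}g_k\|^2\le\frac{q^3}4\min\{\gamma_k^2,\ \|z_k-w^*\|^2\}. \tag{20}$$

**I. Descent.** Let $k\ge1$ and $g^\perp:=g_k-\Pi_{k-1}g_k$. Both $g_{k-1}$ and $w_k-w_{k-1}$ lie in $\mathcal S_{k-1}$. Hence $z_{k-1}-z_k=x+g^\perp$ for some $x\in\mathcal S_{k-1}$. We insert this into (14) and minimize over $x$:

$$h_{k-1}-h_k\ge\Big(1+\frac\varsigma2\Big)\|g^\perp\|^2-\frac{\|\Pi_{k-1}g_k\|^2}{2\varsigma}=\Big(1+\frac\varsigma2\Big)\gamma_k^2-\frac{\varsigma}{2q^2}\|\Pi_{k-1}g_k\|^2 .$$

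By (20) and $\varsigma(1-q/4)\ge q$, we obtain

$$h_{k-1}-h_k\ge(1+q/2)\gamma_k^2. \tag{21}$$

This implies (17) and strict descent.

**II. One ball update.** Let $v\in w_k+\mathcal S_{k-1}$ and $r\in(0,1]$, and put $v_+:=o_k+(r/c)(v-o_k)$. We claim that

$$h_k+\tau\|v_+-w^*\|^2\le\frac rc\Big(h_k+\tau\big(\|v-w^*\|^2-\gamma_k^2\big)\Big)+\frac{\gamma_k^2}{4\tau}(1-r)^2. \tag{22}$$

Let $\varepsilon:=\varsigma/2-\tau$. A direct calculation gives

$$\frac{4\tau\varepsilon}c=\frac{q^3}4\cdot\frac{1-q/4}{(1-q)(1-q/2)^2}\ge\frac{q^3}4 .$$

Since $o_k=z_k-g_k/(2\tau)$, (15) and (20) yield

$$h_k+\tau\|o_k-w^*\|^2\le\frac{\gamma_k^2}{4\tau}-\varepsilon\|z_k-w^*\|^2\le\frac{\gamma_k^2-c\|\Pi_{k-1}g_k\|^2}{4\tau}.$$

Next, $v-o_k=(v-w_k)+cg_k/(2\tau)$. Its component orthogonal to $\mathcal S_{k-1}$ gives

$$\|v-o_k\|^2\ge\frac{c^2}{4\tau^2}\big(\gamma_k^2-\|\Pi_{k-1}g_k\|^2\big).$$

With $t:=r/c$, we substitute these two bounds into the identity

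$$\|v_+-w^*\|^2=t\|v-w^*\|^2+(1-t)\|o_k-w^*\|^2-t(1-t)\|v-o_k\|^2 .$$

The coefficient of $\|\Pi_{k-1}g_k\|^2$ is nonpositive, because $tc^2\le c$. Dropping that term leaves

$$h_k+\tau\|v_+-w^*\|^2\le t\big(h_k+\tau\|v-w^*\|^2\big)+\frac{\gamma_k^2}{4\tau}(1-t)(1-tc^2).$$

Now (22) follows from $(1-t)(1-tc^2)=(1-r)^2-4\tau^2t$.

**III. The radii.** Starting from $v_0:=w_0$ and $s_0:=R^2$, we construct $v_k$ and $s_k$ by induction so that

$$\|v_k-w^*\|^2\le s_k,\qquad v_k\in w_k+\mathcal S_{k-1}. \tag{23}$$

Assume (23) for some $k\le N$, and let $U_k:=h_k+\tau(s_k-\gamma_k^2)$. Taking $v=v_k$ and $r=1$ in (22) shows that $U_k\ge0$. Define

$$u_k:=\frac{\nu U_k}{c\gamma_k^2},\quad W_k:=\frac{U_k}{c(1+u_k)},\quad s_{k+1}:=\frac{W_k-h_k}\tau,\quad v_{k+1}:=o_k+\frac{v_k-o_k}{c(1+u_k)^2}. \tag{24}$$

We apply (22) with $r=(1+u_k)^{-2}$. Since $1-r\le2u_k/(1+u_k)$ and $\gamma_k^2u_k/\tau\le U_k/c$,

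$$h_k+\tau\|v_{k+1}-w^*\|^2\le\frac{U_k}{c(1+u_k)^2}+\frac{u_kU_k}{c(1+u_k)^2}=W_k .$$

This is the first half of (23) for $k+1$. In particular, $s_{k+1}\ge0$.

From (24), $\nu W_k=\gamma_k^2u_k/(1+u_k)<\gamma_k^2$, so $u_k=\nu W_k/(\gamma_k^2-\nu W_k)$. Therefore

$$\tau(s_k-s_{k+1}-\gamma_k^2)=U_k-W_k=2\tau W_k+\frac{c\nu W_k^2}{\gamma_k^2-\nu W_k}.$$

Division by $\tau$ gives (18).

**IV. The centers lie in the search space.** For $i\le k$, define $y_0:=1$, $y_{i+1}:=(1+u_i)y_i$ and $p_i:=U_iy_i$. Then

$$y_{i+1}=y_i+\frac{\nu p_i}{c\gamma_i^2},\qquad W_iy_{i+1}=\frac{p_i}c.$$

For $i<k$ we also have

$$W_i-U_{i+1}=h_i-h_{i+1}+\tau\gamma_{i+1}^2=f(w_i)-f(w_{i+1})+\frac{c\gamma_{i+1}^2-\gamma_i^2}2 .$$

So $(y_i,p_i)$ solves (5) with initial value $(1,U_0)$. By linearity, $y_i=y_i^{(1)}+U_0y_i^{(2)}$.

Let $d_i:=y_{i+1}^2(v_{i+1}-o_i)$, so that $d_{-1}=0$. By (24),

$$d_i=\frac{y_i^2}c(v_i-o_i)=\frac1c\big(d_{i-1}+y_i^2(o_{i-1}-o_i)\big).$$

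Comparison with (6) gives $d_k=d_k^{11}+2U_0d_k^{12}+U_0^2d_k^{22}\in\mathcal S_k$. The vectors $o_k-w_k$ and $w_{k+1}-w_k$ also lie in $\mathcal S_k$. Hence $v_{k+1}\in w_{k+1}+\mathcal S_k$, which completes the induction.

Lemma 1 now gives unavoidability and (9). □

### A.3 Proof of Theorem 1, part 2

Here $L=1$ and $\rho=1-2\delta$. After rescaling, Fact 1 with $q=0$ reads

$$f(w)\ge f(w')+\nabla f(w')^\top(w-w')+\frac1{2\rho}\|\nabla f(w)-\nabla f(w')\|^2 .$$

Applied to $w_k$ and $w^*$ in both orders, it gives $h_k\ge0$ and $g_k^\top(w_k-w^*)\ge H_k$. Applied to $w_k$ and $w_{k+1}$, together with the first condition in (10), it gives

$$\Delta_k-\Delta_{k+1}\ge\frac{\gamma_k^2+\gamma_{k+1}^2}{2\rho}-g_{k+1}^\top(w_{k+1}-z_k)\ge\frac{\gamma_k^2+\gamma_{k+1}^2}2 .$$

This is (17) for $\mu=0$, and it implies strict descent.

Let $v_k:=w_0-\sum_{i<k}H_ig_i/\gamma_i^2$. For $k\ge1$,

$$w_k-v_k=r_k^3+\tfrac12r_{k-1}^1+\Delta_kr_{k-1}^2 .$$

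The other two conditions in (10) thus give $g_k^\top(w_k-v_k)\le\delta H_k$, which also holds for $k=0$. Hence $g_k^\top(v_k-w^*)\ge(1-\delta)H_k$, and

$$\|v_{k+1}-w^*\|^2\le\|v_k-w^*\|^2-(1-2\delta)H_k^2/\gamma_k^2 .$$

The numbers $s_k:=\sum_{j=k}^NH_j^2/\gamma_j^2$ satisfy (18) for $\mu=0$. The last display shows that $s_0\le R^2/(1-2\delta)$, so Lemma 1 gives unavoidability.

For $N\ge1$, applying Fact 2 to the resulting hard function gives (11). For $N=0$, (11) follows from $\Delta_0\le\rho R^2/2$. □

### A.4 Proof of Proposition 1

The gradient $\nabla f(\bar w)$ is orthogonal to $\mathcal S_k$. By (7), all vectors multiplied by $g_{k+1}$ in (10) belong to $\mathcal S_k$. So the left-hand sides of (8) and (10) vanish at $w_{k+1}=\bar w$.

If $\bar w-\nabla f(\bar w)/\rho$ is not optimal, then the gradients at this point and at $\bar w$ are nonzero. The right-hand sides are then positive, provided that $\delta>0$ in (10). Both sides are continuous in $w_{k+1}$, which proves the claim. □

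### A.5 Proof of Proposition 2

**Part 1.** Fix an integer $J\ge2$ with $1+1/J<\sqrt{2\theta}$. For $0<a\le J^{-2}$, put

$$r:=\sqrt{1-a},\qquad D:=\frac{2+2/J}a,\qquad \varsigma:=\frac2{(Dr^{-J}+\sqrt{2J})^2},\qquad q:=\frac\varsigma{1+\varsigma}.$$

Let $\chi(i):=\min\{1,\max\{0,1-i/J\}\}$. For $0\le k\le N$, define in $\mathbf R^{N+1}$

$$w_k:=D\sum_{l=0}^Nr^l\chi(k-l)e_l,\qquad g_k:=r^ke_k,\qquad h_k:=\frac{1+1/J}a\,r^{2k}.$$

Add an index $\infty$ with $w_\infty=g_\infty=0$ and $h_\infty=0$.

We check (14) for these data. For $i<j$, with $j=\infty$ allowed, put

$$d:=j-i,\qquad \beta:=\min\{1,d/J\},\qquad T:=\sum_{i\le k<j}r^{2k}.$$

Then $h_i-h_j=(1+1/J)T$. Each difference $\chi(i-l)-\chi(j-l)$ lies in $[0,\beta]$, and

$$\sum_lr^{2l}\big(\chi(k-l)-\chi(k+1-l)\big)\le r^{2k-2J}.$$

Summing over $i\le k<j$ gives $\|w_i-w_j\|^2\le D^2r^{-2J}\beta T$. Also $\|g_i-g_j\|^2\le2T\le2J\beta T$. Hence $\frac\varsigma2\|z_i-z_j\|^2\le\beta T$.

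For the ordered pair $(i,j)$, inequality (14) follows from

$$g_j^\top(z_i-z_j)=r^{2j}\le T/d\qquad\text{and}\qquad 1/d+\beta\le1+1/J.$$

For the pair $(j,i)$, we use $T\le r^{2i}\min\{d,1/a\}\le r^{2i}\beta/a$ and $\beta/(Ja)\ge1$ to get

$$g_i^\top(z_i-z_j)=r^{2i}(D\beta-1)\ge(2+1/J)T\ge h_i-h_j+\frac\varsigma2\|z_i-z_j\|^2 .$$

By Fact 1, the data come from a function that satisfies Assumption 1 with $\sigma=q$, $\rho=1$, $w^*=0$ and $R=D/\sqrt a$. The vector $w_k-w_0$ lies in $\operatorname{span}(g_0,\dots,g_{k-1})$, and $g_k$ is orthogonal to that span. So the $w_k$ are the iterates of the stated method, and $\Delta_N\ge h_N\ge(1-a)^N$.

As $a\to0$, we have $2\sqrt{\theta q}/a\to\sqrt{2\theta}/(1+1/J)>1$. Fix $a$ so small that $(1-\sqrt{\theta q})^2<1-a$. Neither $q$ nor $R$ depends on $N$. For large $N$, Fact 3 therefore provides a first-order method whose error is below $\Delta_N$ on every problem with parameters $(\theta q,1,R)$.

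**Part 2.** Take $\rho=R=1$ and $w_0=1\in\mathbf R$.

If $t\ne1$, the function $f(w)=w^2/2$ gives $\Delta_0=1/2$ and $\Delta_1>0$. Suppose that $F$ is a hard function for this pair, and let $\gamma:=\|\nabla F(x_0)\|$. By (15), $1/2\le F(x_0)-\min F\le\gamma-\gamma^2/2$. This forces $\gamma=1$ and $F(x_0)-\min F=1/2$. A unit gradient step then reaches the minimum of $F$, which contradicts $\Delta_1>0$.

If $t=1$, let $f(w)=w^2/2$ for $|w|\le1/3$ and $f(w)=|w|/3-1/18$ otherwise. Then $\Delta_1=1/6$, which exceeds the bound $1/(4+2\sqrt2)$ of Fact 2. □

### A.6 Proof of Theorem 2

The span of (13) contains $r_k^1,r_k^2,r_k^3$, so the case $\sigma=0$ follows from Theorem 1 and Proposition 1. Let $q>0$. The proof of (21) used only $g_{k-1}\in\mathcal S_{k-1}$ and (20), so (21) holds here too. In particular, $H_k\le h_{k-1}\le\Delta_{k-1}\le H_{k-1}$.

Define

$$\lambda_k:=\frac{H_k}{\gamma_k^2},\quad a_k:=\lambda_kH_k,\quad A_k:=\sum_{j=k}^Na_j,\quad Z_k:=\sum_{i<k}\lambda_i,\quad m_k:=a_kZ_k+H_k(\lambda_k-1)^2 .$$

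Let $M:=\sum_km_k$ and $T:=\sum_ka_kZ_k=\sum_k\lambda_kA_{k+1}\le M$, with sums over $0\le k\le N$. Since $\gamma_k^2\le H_k\le2\Delta_k\le\gamma_k^2/q$, we have $1\le\lambda_k\le1/q$.

**I. A weighted inequality.** For $\beta\in\{0,1\}$, let

$$Q_i(x):=\Delta_i+\frac{\beta(1+q)}2\gamma_i^2+(1+\beta q)\,g_i^\top(x-w_i)+\frac q2\|x-w_i\|^2 .$$

Then $Q_i(w^*)\le0$. This is strong convexity for $\beta=0$, and it follows from (15) for $\beta=1$.

Let $\omega$ be a linear combination of the sequences (12) with nonnegative entries, and let $b_0>0$. Put

$$\phi_k(x):=\frac{b_0}2\|x-w_0\|^2+\sum_{i<k}\omega_iQ_i(x),\qquad b_k:=b_0+q\sum_{i<k}\omega_i .$$

The Hessian of $\phi_k$ is $b_kI$, so $\min\phi_k=\phi_k(x)-\|\nabla\phi_k(x)\|^2/(2b_k)$ for every $x$. By (13), $\nabla\phi_k(w_k)$ lies in $\mathcal S_{k-1}$, so it is orthogonal to $g_k$. Evaluating the formulas for $\min\phi_k$ and $\min\phi_{k+1}$ at $x=w_k$ yields

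$$\min\phi_{k+1}\ge\min\phi_k+\omega_kQ_k(w_k)-\frac{(1+\beta q)^2\omega_k^2\gamma_k^2}{2b_{k+1}} .$$

Since $\min\phi_0=0$ and $\phi_{j+1}(w^*)\le b_0R^2/2$, for every $j\le N$ we get

$$\sum_{k=0}^j\omega_k\Big(2\Delta_k+\beta(1+q)\gamma_k^2-\frac{(1+\beta q)^2\omega_k\gamma_k^2}{b_{k+1}}\Big)\le b_0R^2. \tag{25}$$

**II. A bound on the tails.** In (25), take $\beta=0$ and $\omega_k=\Lambda_k^2-\Lambda_{k-1}^2\le2\Lambda_k/\gamma_k^2$, and let $b_0\to0$. This gives $2\Delta_j\Lambda_j^2\le4\Lambda_j/q$, that is, $\Delta_j\Lambda_j\le2/q$. Hence $H_j\Lambda_j=H_j\Lambda_{j-1}+\lambda_j\le3/q$, and

$$A_k=\sum_{j=k}^NH_j^2(\Lambda_j-\Lambda_{j-1})\le\int_0^\infty\min\Big\{H_k,\frac3{qt}\Big\}^2dt=\frac{6H_k}q. \tag{26}$$

**III. The gain from strong convexity.** In (25), take $\beta=1$, $\omega=\lambda$, $b_0=1$ and $j=N$. This is allowed because $\lambda$ is a combination of the first three sequences in (12). The $k$th summand equals

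$$a_k+\frac{q(m_k+qH_kZ_k)}{1+qZ_{k+1}},$$

so

$$A_0+q\sum_k\frac{m_k}{1+qZ_{k+1}}\le R^2. \tag{27}$$

Summation by parts, (26) and $\lambda_k\le1/q$ give

$$\sum_km_kZ_k\le\sum_ka_k(Z_k^2+\lambda_kZ_k)\le\sum_k\big(2\lambda_kZ_kA_k+\lambda_k^2A_{k+1}\big)\le\frac{13T}q .$$

Hence $\sum_km_k(1+qZ_{k+1})\le15M$. By the Cauchy–Schwarz inequality, (27) then implies

$$A_0+qM/15\le R^2. \tag{28}$$

**IV. The hard function.** Take $\mu=q/60$ in (16). Then $\eta\le\tau\le q/58$ and $c\vartheta^2\le(1+\eta/2)^2\le1+\tau$.

We set $s_{N+1}:=0$, define $s_k$ backwards by (18), and show by induction that $s_k\le\frac32A_k$. Assume this bound for $k+1$. By (26),

$$x:=\tau s_{k+1}/H_k\le9/58<1/6 .$$

We have $W_k=h_k+xH_k$ and $1+W_k/\gamma_k^2=\lambda_k(1+x)$. Since $\tau\lambda_k\le1/58$, it follows that $\nu W_k<\gamma_k^2$ and

$$\frac{c\vartheta^2}{1-\nu W_k/\gamma_k^2}-1\le\frac{\tau\lambda_k(1+x)}{1-\tau\lambda_k(1+x)}\le\frac65\tau\lambda_k .$$

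Using $W_k^2\le h_k^2+x(2+x)H_k^2$ and $\lambda_kh_k^2/\gamma_k^2=H_k(\lambda_k-1)^2$, we obtain

$$s_k-s_{k+1}\le(1+x)^2a_k+\frac65\tau\lambda_k\frac{W_k^2}{\gamma_k^2}\le a_k+\frac94xa_k+\frac65\tau H_k(\lambda_k-1)^2. \tag{29}$$

Since $\tau H_k(\lambda_k-1)^2\le a_k/58$, the right-hand side is at most $\frac32a_k$. This completes the induction.

Now $xa_k=\tau\lambda_ks_{k+1}\le\frac32\tau\lambda_kA_{k+1}$. Summing (29) and using (28) gives

$$s_0\le A_0+\frac{27}8\tau T+\frac65\tau(M-T)\le A_0+\frac{qM}{15}\le R^2 .$$

Condition (17) follows from (21), so Lemma 1 proves unavoidability. For the rate, take $R=\|w_0-w^*\|$. Then $qR^2\le2\Delta_0$, so $2\Delta_0+\eta s_0\le3\Delta_0$. □
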